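# Adaptive Observation of Physical States under a Necessary and Sufficient Condition for Linear Systems with Semialgebraic Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive observer is designed for multivariable linear time-invariant systems whose matrices depend semialgebraically (for example, polynomially, rationally or through radicals) on unknown physical parameters. Fix a rate $\kappa\ge0$. With noise-free measurements, the observer reconstructs the original state with error $o(e^{-\kappa t})$ whenever all state trajectories consistent with the measured input and output approach one another at that rate. No estimator can give this guarantee otherwise. Excitation, identifiability, observability and boundedness of trajectories are not assumed. Under the same condition, every parameter that the data determine is estimated exponentially. The observer is an explicit differential equation with a rational right-hand side, without switching or online optimization. For bounded signals and small measurement noise of known level, a regularized version satisfies a Hölder error bound. The dimension of the observer is exponential in the square of the number of unknowns, so the result settles solvability and does not provide a cheap algorithm.

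## I. Introduction

Monitoring and control often require the physical state of a plant whose parameters are unknown. Classical adaptive observers, such as [1], estimate the state of an observer canonical form. The transformation back to physical coordinates depends on the unknown parameters and may become singular when estimates are substituted into it. The work closest to this note falls into three groups.

The first group relies on special structure. Under a strict positive realness condition, the state error converges without excitation [2]. The associated relative degree restriction is relaxed by a high-gain construction in [3].

The second group allows arbitrary state coordinates. Glushchenko and Lastochkin [4] combine dynamic regressor extension and mixing (DREM) [5] with division-free recalculation of parameters. Their Theorem 1 gives exponential convergence for single-input single-output plants. It requires bounded trajectories, identifiability, observability, three hypotheses that supply known "heterogeneous" factorizations, and finite excitation (FE) of a $3n$-dimensional regressor. Its switching threshold must also match the excitation level. Later papers remove the Luenberger gain [6] and admit disturbances generated by exosystems [7], [8]. They retain excitation, identifiability and the factorizations.

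The third group treats nonlinear parameterizations directly. The estimators of [9], [10] use monotonicity and excitation. The exploratory observer of [11] allows indistinguishable parameters, but uses known parameter bounds and persistent excitation. The recent existence theory [12] assumes bounded, distinguishable trajectories and recovers the unknowns as the global minimizer of a nonlinear least-squares problem.

FE is equivalent to identifiability of an *unconstrained linear* regression [13]. It is not necessary for identifying a few physical parameters, and identification is in turn not necessary for reconstructing the state. This note replaces all the requirements of [4] by two:

- **A1.** The family of plants is semialgebraic.
- **A2.** The state trajectories consistent with the measured data approach one another.

Condition A2 concerns only the record actually measured, in the spirit of data informativity [14], and is clearly necessary. An estimator allowed to solve nonconvex problems globally could search for a consistent model. The contribution here is that an explicit differential equation achieves convergence under A2, with no such search. To my knowledge, no earlier adaptive observer does so. Condition A1 includes the polynomial and algebraic parameterizations for which [4] is intended. Transcendental parameterizations are not covered.

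The design has four steps.

- **S1.** Consistency with the data, together with a Lyapunov equation, is encoded in one nonnegative polynomial. The filters are of the type used in [1], [4].
- **S2.** A mixing step adds one univariate equation for each unknown. It uses the high-degree perturbation and multiplication matrices of Hanzon and Jibetean [15].
- **S3.** A Newton flow adapts a vector of moments instead of a single parameter vector. Moment relaxations are due to [16], [17], and related tracking flows appear in [18].
- **S4.** The observer matrices are averaged with Lyapunov weights. The convexity behind this step is that of implicit stable models [19], [20].

These tools are known separately. Their combination and its convergence analysis are the new part.

Section II states the problem, and Section III prepares the parameterization. Section IV contains the observer and the theorems. Examples and conclusions follow in Sections V and VI, and all proofs are in the Appendix.

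**Notation and Definitions.** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. For a polynomial, it denotes the norm of the coefficient vector $\operatorname{coef}(\cdot)$. The symbol $*$ is convolution on $[0,t]$. The space of real polynomials of degree at most $k$ in $w\in\mathbb R^q$ is $\mathcal P_k$. The letter $c$ denotes positive constants that do not depend on $t$ and may change from line to line.

**Definition 1.** For a given $d$, let $v(w)$ be the vector of all $\nu$ monomials of degree at most $d$, starting with $1$, and let $\sigma=v^{\rm T}v$. For $f,g\in\mathcal P_{2d}$, write $f\preceq g$ if $g-f$ is a sum of squares of polynomials. Write $f\asymp g$ if $f\preceq cg$ and $g\preceq cf$.

**Definition 2.** For $z=(z_\alpha)_{|\alpha|\le2d}$, let $\ell_z$ be the linear functional on $\mathcal P_{2d}$ with $\ell_z(w^\alpha)=z_\alpha$. It acts on matrices entrywise. Its moment matrix is
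$$Z=\ell_z(vv^{\rm T})=\sum_\alpha z_\alpha E_\alpha,\qquad\text{where } vv^{\rm T}=\sum_\alpha w^\alpha E_\alpha .$$

Every $z_\alpha$ is an entry of $Z$. Also $z_0=\ell_z(1)$ and $\operatorname{tr}Z=\ell_z(\sigma)$. The following standard facts are used [17], [21].

- **F1.** The sums of squares in $\mathcal P_{2d}$ form a closed convex cone, and $\pm f\preceq c\|f\|\sigma$ for $f\in\mathcal P_{2d}$. A nonnegative univariate polynomial is a sum of squares.
- **F2.** If $Z\ge0$, then $\ell_z$ preserves the order $\preceq$, and $\ell_z(fg)^2\le\ell_z(f^2)\ell_z(g^2)$ for $f,g\in\mathcal P_d$.
- **F3.** A bounded semialgebraic function on $[0,\infty)$ has a limit at infinity.

## II. Problem Statement

Consider, for $t\ge0$, the plant
$$\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x,\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The parameter $\theta\in D_\theta$ and the initial state $x_0$ are unknown. The input is measurable and locally bounded. The pair of signals $(u,y)$ on $[0,\infty)$ is called the *record*.

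**Assumption 1.** The set $D_\theta$ and the mappings $A,B,C$ are known and semialgebraic. That is, their joint graph is a finite union of sets described by finitely many polynomial equations and inequalities.

Such a graph is a projection of the zero set of a polynomial mapping. Indeed, $g\ge0$ becomes $g=s^2$, $g>0$ becomes $gs^2=1$, intersections become sums of squares, and unions become products. After appending the matrix entries and the auxiliary variables to $\theta$, we may therefore assume that
$$D_\theta=\{\theta\in\mathbb R^{n_\theta}:h_\theta(\theta)=0\},\qquad h_\theta,A,B,C\ \text{are polynomial}.$$
The family of plants is unchanged. The set $D_\theta$ may be unbounded and disconnected.

**Definition 3.** A pair $(\vartheta,\zeta)\in D_\theta\times\mathbb R^n$ is *consistent* if (1), with parameter $\vartheta$, initial state $\zeta$ and the recorded input, produces the recorded output. Its state trajectory is then also called consistent. For $\kappa\ge0$, the record is *$\kappa$-reconstructible* if any two consistent trajectories satisfy
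$$e^{\kappa t}\|x'(t)-x''(t)\|\to0 .$$
The plant is *$\kappa$-detectable* if the pair $(C(\theta),A(\theta)+\kappa I)$ is detectable.

Any consistent trajectory may be the true one. The goal is therefore a causal observer for which
$$\lim_{t\to\infty}e^{\kappa t}\|\hat x(t)-x'(t)\|=0\quad\text{for every consistent trajectory }x'. \tag{2}$$
For $\kappa>0$, this is exponential convergence at a prescribed rate.

## III. Preliminaries

The method of [4] first isolates the transfer function coefficients and then inverts their dependence on $\theta$. Without FE and identifiability, neither step is available. The consistent parameters may form a nonconvex set of positive dimension.

One could average over this set, but ordinary averaging destroys stability. For example, the matrix $\left[\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\right]$ and its transpose are Hurwitz, while their mean has the eigenvalue $1$. However, if $P_j>0$ and $P_jF_j+F_j^{\rm T}P_j=-I$, then $(\sum_jP_j)^{-1}\sum_jP_jF_j$ is Hurwitz. This suggests treating the correction gain and the Lyapunov matrix as additional unknowns.

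Let $w=(\vartheta,\zeta,L,R)\in\mathbb R^q$, where $L\in\mathbb R^{n\times p}$ and $R\in\mathbb R^{n\times n}$ is lower triangular. Thus
$$q=n_\theta+n+np+n(n+1)/2 .$$
Matrices written without an argument are polynomials in $w$:
$$A=A(\vartheta),\quad B=B(\vartheta),\quad C=C(\vartheta),\quad F=A-LC,\quad P=RR^{\rm T}.$$
Let $h(w)$ be the vector consisting of $h_\theta(\vartheta)$ and the entries of
$$P(F+\kappa I)+(F+\kappa I)^{\rm T}P+I. \tag{3}$$

Choose $\lambda>\kappa$. For $k=1,\dots,n$, put
$$\omega_k(t)=\frac{t^{k-1}e^{-\lambda t}}{(k-1)!},\qquad u_k=\omega_k*u,\qquad y_k=\omega_k*y .$$
These signals are generated by chains of first-order filters. The regressor is
$$\varphi=\operatorname{col}(y,y_1,\dots,y_n,u_1,\dots,u_n,\omega_1,\dots,\omega_n). \tag{4}$$
Define polynomials $a_k(\vartheta)$ and polynomial matrices $K_k(\vartheta)$ by
$$\frac{\det(sI-A)}{(s+\lambda)^n}=1+\sum_{k=1}^n\frac{a_k}{(s+\lambda)^k},\qquad
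\frac{\operatorname{adj}(sI-A)}{(s+\lambda)^n}=\sum_{k=1}^n\frac{K_k}{(s+\lambda)^k}.$$
The known polynomial matrix $\Psi(w)$ is defined by
$$\Psi(w)\varphi=y+\sum_{k=1}^n\big[a_ky_k-CK_k(Bu_k+\zeta\omega_k)\big]. \tag{5}$$
Finally, let the integer $r\ge2$ bound the degrees of the entries of $h$, $\Psi$, $F$, $PA$, $PB$, $PL$ and $PF$. Set
$$N=(2r+1)^q,\qquad d=2qN. \tag{6}$$
These integers do not depend on the data.

## IV. Main Result

**Extension.** Choose $\gamma_0\ge0$ and $\varepsilon_*\in[0,1)$. For exact measurements, $\varepsilon_*=0$. Introduce
$$\begin{gathered}
\gamma=2N\big[\lambda+\gamma_0(\|u\|^2+\|y\|^2)\big],\\
\dot\rho=-\gamma\rho,\quad\rho(0)=1,\qquad\varepsilon=\varepsilon_*+(1-\varepsilon_*)\rho,
\end{gathered} \tag{7}$$
$$\dot\Gamma=\rho^{N+1}\frac{\varphi\varphi^{\rm T}}{1+\|\varphi\|^2},\quad\Gamma(0)=0,\qquad
J_t=h^{\rm T}h+\operatorname{tr}\big(\Psi\Gamma(t)\Psi^{\rm T}\big). \tag{8}$$
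The polynomial $J_t\in\mathcal P_{2r}$ is a sum of squares with measurable coefficients.

**Lemma 1.** *The limit $\Gamma_\infty$ exists, and $\|\Gamma(t)-\Gamma_\infty\|\le c\rho^{N+1}(t)$. The set*
$$V=\{w\in\mathbb R^q:J_\infty(w)=0\}$$
*consists exactly of the points with $h(w)=0$ and $(\vartheta,\zeta)$ consistent. If the record is $\kappa$-reconstructible, the plant is $\kappa$-detectable. If the plant is $\kappa$-detectable, $V$ contains a point $w^*$ with $(\vartheta,\zeta)=(\theta,x_0)$.*

**Mixing.** Let $\beta(w)$ list the $N$ monomials whose exponents are all at most $2r$. In any other monomial, take the first variable $w_j$ whose exponent exceeds $2r$ and substitute
$$w_j^{2r+1}\ \longmapsto\ -\varepsilon^{-1}\,\partial J_t/\partial w_j. \tag{9}$$
Each substitution lowers the total degree. Repeated substitution therefore reduces $w_i\beta(w)$ to $M_i\beta(w)$ for some $M_i\in\mathbb R^{N\times N}$. The entries of $M_i$ are fixed polynomials in the coefficients of $J_t/\varepsilon$, and their formulas are found offline. Put
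$$\begin{gathered}
\pi_i(s)=\det(sI-M_i),\qquad\bar\pi_i=\pi_i/\|\pi_i\|,\\
U_t=\sigma+\frac1\varepsilon\Big(J_t+\sum_{i=1}^q\bar\pi_i(w_i)^2\Big).
\end{gathered} \tag{10}$$
Since $\pi_i$ is monic, $\|\pi_i\|\ge1$. The coefficients of $U_t$ are rational functions of $\Gamma$ and $\varepsilon$.

The analysis uses only the following property:
$$V\neq\emptyset,\qquad\|\Gamma(t)-\Gamma_\infty\|\le c_1\varepsilon^{N+1}(t)\quad\text{for all }t\ge0. \tag{11}$$
Here $\Gamma_\infty$, $J_\infty$ and $V$ always refer to the noise-free record. Given $c_1$, the constants in Lemmas 2–4 depend neither on $\varepsilon_*$ nor on any noise.

**Lemma 2.** *Under (11), there are nonzero univariate polynomials $\pi_i^\infty$ of degree at most $N$ and a point $w^\circ\in V$, depending only on $\Gamma_\infty$, such that $\|\bar\pi_i-\pi_i^\infty\|\le c\varepsilon$ and the polynomial*
$$S_\infty=J_\infty+\sum_{i=1}^q\pi_i^\infty(w_i)^2$$
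*vanishes at $w^\circ$.*

Thus mixing leaves finitely many real solutions, and at least one. This is why the explicit degree (6) suffices in the next lemma.

**Lemma 3.** *Under (11), there are finitely many points $w^j\in V$ with the following property. For each $c_2>0$ there is $c$ such that, whenever $0<\varepsilon\le1$, $Z\ge0$, $\operatorname{tr}Z\le c_2$ and $\ell_z(S_\infty)\le c_2\varepsilon$,*
$$|\ell_z(f)|\le c\max_j|f(w^j)|+c\|f\|\,\varepsilon^{1/(2N)}\quad\text{for all }f\in\mathcal P_r. \tag{12}$$

**Identification law.** Take any $z(0)$ with $Z(0)>0$, for example the moments of a standard Gaussian distribution. The law is
$$\dot z=\gamma\big[z-H^{-1}(z)\operatorname{coef}(U_t)\big],\qquad
H_{\alpha\alpha'}(z)=\operatorname{tr}\big(Z^{-1}E_\alpha Z^{-1}E_{\alpha'}\big). \tag{13}$$

**Lemma 4.** *For any locally bounded measurements, the solution of (13) exists for all $t\ge0$, and $Z$, $H$ and $\ell_z(P)$ remain positive definite. Under (11),*
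$$\operatorname{tr}Z\le c,\qquad z_0\ge1/c,\qquad\|\dot z\|\le c\gamma,\qquad\ell_z(S_\infty)\le c\varepsilon. \tag{14}$$
*Moreover, under (11) there is $z^\infty$ with $Z^\infty\ge0$, $z_0^\infty>0$ and $\ell_{z^\infty}(S_\infty)=0$ such that*
$$\|z(t)-z^\infty\|\le\psi(\varepsilon(t)),$$
*where $\psi(\varepsilon)\to0$ as $\varepsilon\to0$. Neither $z^\infty$ nor $\psi$ depends on $\varepsilon_*$ or on the noise.*

**Observer.** With $\hat P=\ell_z(P)$, define
$$\hat\theta=\ell_z(\vartheta)/z_0,\qquad\hat X=\hat P^{-1}\ell_z(PX)\quad\text{for }X=A,B,L,F, \tag{15}$$
$$\dot\chi=\hat F\chi+\hat Bu_1+\hat Ly_1,\qquad
\hat x=(\hat F+\lambda I)\chi+\hat Bu_1+\hat Ly_1, \tag{16}$$
where $\chi(0)\in\mathbb R^n$ is arbitrary. This is a Luenberger-type observer for the filtered state $\omega_1*x$, followed by the exact inverse of the filter. By Lemma 4, no denominator in (7)–(16) vanishes at any finite time.

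**Theorem 1.** *Let Assumption 1 hold, let the measurements be exact, and let $\varepsilon_*=0$. Take $\gamma_0>0$, or any $\gamma_0\ge0$ if $u$ and $y$ are bounded.*

*(i) The observer (7)–(16) achieves the goal (2) if and only if the record is $\kappa$-reconstructible. If it is not, no estimator achieves (2).*

*(ii) Suppose only that the plant is $\kappa$-detectable. Then $z$, $\dot z/\gamma$ and the estimates (15) are bounded. There are $\mu\in(\kappa,\lambda)$ and finitely many consistent trajectories $x^j$ such that, with $\Delta(t)=\max_j\|x^j(t)-x(t)\|$,*
$$\|\hat x(t)-x(t)\|\le c\Big(e^{-\mu t}+\Delta(t)+\int_0^te^{-\mu(t-s)}\Delta(s)\,ds\Big). \tag{17}$$

*(iii) Under the assumption of (ii), if all consistent pairs have $\vartheta_i=\theta_i$, then $|\hat\theta_i-\theta_i|\le ce^{-\lambda t}$. The same holds for $\hat A-A(\theta)$, or for $\hat B-B(\theta)$, if that matrix is common to all consistent pairs.*

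*The constants $c$ and $\mu$ may depend on the plant, the record and the initial conditions.*

By (17), the error is controlled by the ambiguity that the data leave in the state. In particular, suppose each consistent trajectory approaches $x$ exponentially at some unknown rate. Then the design with $\kappa=0$ already converges exponentially.

The conclusion of [4, Theorem 1] follows as a special case, with the observer equation used there.

**Corollary 1.** *In the setting of Theorem 1, let $\kappa=0$, let $C$ be known, and let $L(\cdot)$ be a prescribed semialgebraic gain such that $A(\theta)-L(\theta)C$ is Hurwitz. Append the equation $L=L(\vartheta)$, in polynomial form, to $h=0$. If the record determines $\theta$, then $\hat A-A(\theta)$, $\hat B-B(\theta)$ and $\hat L-L(\theta)$ are $O(e^{-\lambda t})$. Moreover, the state of*
$$\dot{\hat x}=\hat A\hat x+\hat Bu-\hat L(C\hat x-y) \tag{18}$$
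*converges to $x$ exponentially.*

Under the assumptions of [4], the record does determine $\theta$: FE determines the transfer function coefficients, and Hypothesis 2 there recovers $\theta$ from them. Example 1 below shows that the converse fails.

**Theorem 2.** *Let Assumption 1 hold, let the noise-free record be bounded and $\kappa$-reconstructible, and take $\gamma_0=0$. There are $\varepsilon_0,c>0$, depending on that record and on $z(0)$, with the following property. If $0<\varepsilon_*<\varepsilon_0$, and $u$ and $y$ are measured with measurable errors of norm at most $\delta\le\varepsilon_*^{N+1}$, then the observer (7)–(16) satisfies*
$$\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le c\,\varepsilon_*^{1/(2N)}.$$
*For small $\delta>0$, the choice $\varepsilon_*=\delta^{1/(N+1)}$ thus gives the bound $c\,\delta^{1/(2N(N+1))}$.*

**Remark 1.** The convergence does not come from an ever faster adaptation loop. For bounded signals, $\gamma$ can be constant, and then $\dot z$ is bounded. In suitable coordinates, (13) is the first-order filter (A1) of the Appendix.

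**Remark 2.** The vector $z$ has $\binom{q+2d}{q}\le(e(4N+1))^q=r^{O(q^2)}$ entries. The weight in (8) decays quickly, so informative data that arrive late lead to large constants. For $\varepsilon_*=0$, the matrices $Z$ and $H$ become ill-conditioned, as in interior-point methods. When the hypotheses of [4] hold, the observer of [4] is much cheaper.

## V. Examples

The examples are verified analytically. No simulation is reported.

**Example 1 (no FE, unbounded trajectory).** Take the plant of [4, Section V]:
$$A(\theta)=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix},\qquad
B(\theta)=\begin{bmatrix}0\\0\\\theta_3\end{bmatrix},\qquad y=x_3,$$
with $\theta=(1,1,-1)$, $x_0=(-1,0,2)$ and $D_\theta=\mathbb R^3$. Let $u=25(y-100)$. This is the feedback used there, without its probing signal.

The nine entries of the regressor of [4] then lie in the span of three filtered outputs, three filter modes and a constant. Hence FE fails on every interval.

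For every $\vartheta$, the closed loop has the equilibrium $(100,0,100)$ and the characteristic polynomial
$$s^3-25\vartheta_3s^2+\vartheta_2(\vartheta_1+\vartheta_2+\vartheta_3)s-25\vartheta_2\vartheta_3(\vartheta_1+\vartheta_2). \tag{19}$$
For the true plant, the initial deviation from equilibrium and its first two images under the closed-loop matrix are
$$(-101,0,-98),\qquad(0,3,2450),\qquad(6,2450,-61247).$$
These vectors are independent, and the plant is observable. The minimal annihilating polynomial of $y-100$ is therefore $s^3+25s^2+s+50$.

For a consistent $\vartheta$, (19) must equal this polynomial. This gives $\vartheta_3=-1$, then $\vartheta_2=1$, then $\vartheta_1=1$. By observability, the consistent trajectory is unique, so Theorem 1 applies for every $\kappa$. The polynomial has two roots in the right half-plane, so this trajectory is also unbounded.

**Example 2 (no identifiability, no observability).** Let
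$$\dot x_1=x_2,\qquad\dot x_2=-\theta_1x_1-\theta_2x_2+\theta_3u,\qquad y=x_1.$$
Every consistent trajectory equals $(y,\dot y)$. Any prescribed rate is therefore achieved for every input, whether or not the parameters are determined.

Now add the state $\dot x_3=\theta_4(x_1-x_3)$ with unknown $\theta_4>0$. It is unobservable, and no record carries information about $\theta_4$. If $y$ converges, every consistent $x_3$ has the same limit, and the observer with $\kappa=0$ converges. If $y$ is a nonconstant sinusoid, different values of $\theta_4$ give different steady states, and no estimator achieves (2).

## VI. Conclusion and Future Work

For linear plants with semialgebraic parameterization and exact measurements, one explicit adaptive observer reconstructs the physical state at a prescribed rate on every record for which this can be guaranteed at all. Within this class, the excitation, identifiability, observability, boundedness and factorization requirements of [4] are replaced by a necessary condition. For bounded signals, a regularized version tolerates small noise of known level.

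The main open question is how far the dimension can be reduced for particular families. Uniform transient bounds and transcendental parameterizations also remain open.

## Appendix

*Proof of Lemma 1.* We have $\|\dot\Gamma\|\le\rho^{N+1}\le\gamma\rho^{N+1}/(2N\lambda)$. Integration, using $\dot\rho=-\gamma\rho$, gives the first claim.

The weight in (8) is positive and $\varphi$ is continuous. Hence $J_\infty(w)=0$ if and only if $h(w)=0$ and $\Psi(w)\varphi\equiv0$.

Let $y'$ be the output generated by $(\vartheta,\zeta)$. By causality, $u$ may be truncated at any finite time, so that Laplace transforms exist. They satisfy
$$\det(sI-A)\,y'(s)=C\operatorname{adj}(sI-A)\big(\zeta+Bu(s)\big).$$
Dividing by $(s+\lambda)^n$ shows that the right side of (5) vanishes when $y$ is replaced by $y'$. Therefore
$$\Psi(w)\varphi=(y-y')+\sum_ka_k\,\omega_k*(y-y').$$
By Gronwall's inequality, this is identically zero only if $y'=y$. The converse is immediate, and the description of $V$ follows.

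If $a$ belongs to the unobservable subspace of the true plant, then $(\theta,x_0+a)$ is consistent. Reconstructibility gives $e^{(A(\theta)+\kappa I)t}a\to0$, which is $\kappa$-detectability.

For a $\kappa$-detectable plant, choose $L$ so that $F+\kappa I$ is Hurwitz at $\vartheta=\theta$. Let $P>0$ make (3) vanish, and let $R$ be its Cholesky factor. This defines $w^*$. ∎

*Proof of Lemma 2.* Each substitution (9) lowers the total degree and contributes one coefficient of $J_t/\varepsilon$. Hence the entry of $M_i$ in row $w^\alpha$ and column $w^{\alpha'}$ has degree at most $|\alpha|+1-|\alpha'|$ in these coefficients. It is zero when this number is negative. Along any permutation these bounds add up to $N$, so the coefficients of $\pi_i$ have degree at most $N$ in those of $J_t/\varepsilon$.

Let $\pi_i^\varepsilon$ be the polynomial obtained with $J_\infty$ in place of $J_t$. By (11),
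$$\|\pi_i-\pi_i^\varepsilon\|\le c\,\varepsilon^{-N}\|\Gamma-\Gamma_\infty\|\le c\varepsilon .$$
Since $\pi_i^\varepsilon$ is a nonzero polynomial in $1/\varepsilon$, we can write $\pi_i^\varepsilon=\varepsilon^{-k_i}(p_i+O(\varepsilon))$ with $p_i\ne0$. Put $\pi_i^\infty=p_i/\|p_i\|$. Apply the inequality
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}$$
to the pairs $(\pi_i,\pi_i^\varepsilon)$ and $(p_i,\varepsilon^{k_i}\pi_i^\varepsilon)$. As $\|\pi_i\|\ge1$, this gives $\|\bar\pi_i-\pi_i^\infty\|\le c\varepsilon$.

For $0<\varepsilon\le1$, let $w^\varepsilon$ minimize the coercive polynomial
$$\frac1{2r+2}\sum_jw_j^{2r+2}+\frac1\varepsilon J_\infty(w).$$
Comparison with a point of $V$ shows that $w^\varepsilon$ is bounded and that $J_\infty(w^\varepsilon)\le c\varepsilon$. Any limit point $w^\circ$ of $w^\varepsilon$ as $\varepsilon\to0$ therefore lies in $V$.

The gradient vanishes at $w^\varepsilon$, so the substitutions (9), made with $J_\infty$, are equalities at this point. Thus the corresponding matrices satisfy $M_i\beta(w^\varepsilon)=w_i^\varepsilon\beta(w^\varepsilon)$. The vector $\beta$ contains the entry $1$, so $\pi_i^\varepsilon(w_i^\varepsilon)=0$. Multiplying by $\varepsilon^{k_i}$ and passing to the limit gives $\pi_i^\infty(w_i^\circ)=0$. ∎

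*Proof of Lemma 3.* Let $\Xi_i$ be the set of real roots of $\pi_i^\infty$, which is nonempty by Lemma 2. Put $b_i(s)=\prod_{a\in\Xi_i}(s-a)$. Then
$$\min\{b_i^2,b_i^{2N}\}\le c(\pi_i^\infty)^2\quad\text{on }\mathbb R .$$
Indeed, the ratio of the two sides is bounded near the roots, whose multiplicities are at most $N$. It is bounded at infinity because $\deg b_i\le\deg\pi_i^\infty$.

Let $0<\eta\le1$. Where $b_i^2>\eta$, both $b_i^2$ and $b_i^{2N}$ are at least $\eta^{N-1}b_i^2$. Hence
$$b_i^2\le\eta+c\,\eta^{1-N}(\pi_i^\infty)^2\quad\text{on }\mathbb R .$$
This inequality is univariate, so by F1 it holds in the order $\preceq$. Taking $\eta=\varepsilon^{1/N}$ and applying $\ell_z$ gives
$$\ell_z\big(b_i(w_i)^2\big)\le c\,\varepsilon^{1/N}.$$

The next argument uses the interpolation device of [22] and the division argument of [23]. Let $f\in\mathcal P_r$ vanish on $V$. On the finite grid $\Xi=\Xi_1\times\dots\times\Xi_q$, it vanishes wherever $J_\infty$ does. Thus $c_fJ_\infty\pm f\ge0$ on $\Xi$ for some $c_f>0$.

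Let $g_\pm$ interpolate the square roots of these values, with degree at most $N-1$ in each variable. The polynomial $c_fJ_\infty\pm f-g_\pm^2$ has degree at most $d$ and vanishes on $\Xi$. Divide it successively by $b_1(w_1),\dots,b_q(w_q)$. The remainder vanishes on $\Xi$ and has degree less than $|\Xi_i|$ in each $w_i$, so it is zero. Therefore
$$c_fJ_\infty\pm f=g_\pm^2+\sum_ia_i^\pm\,b_i(w_i),\qquad a_i^\pm\in\mathcal P_d .$$
By F1 and F2,
$$\mp\ell_z(f)\le c_f\ell_z(J_\infty)+\sum_i\sqrt{\ell_z\big((a_i^\pm)^2\big)\,\ell_z\big(b_i(w_i)^2\big)}\le c\,\varepsilon^{1/(2N)}.$$
Applying this to a basis proves (12) for all $f\in\mathcal P_r$ that vanish on $V$.

Finally, choose points $w^j\in V$ whose evaluation functionals on $\mathcal P_r$ form a basis for the span of all evaluations at points of $V$. Choose $l_j\in\mathcal P_r$ with $l_j(w^j)=1$ and $l_j(w^i)=0$ for $i\ne j$. For any $f\in\mathcal P_r$, the polynomial $f-\sum_jf(w^j)l_j$ vanishes on $V$ and has norm at most $c\|f\|$. Since $|\ell_z(l_j)|\le c$, inequality (12) follows. ∎

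*Proof of Lemma 4.*

*Step 1: the law is a linear filter.* For $Z>0$, define $Q_z=v^{\rm T}Z^{-1}v$. This correspondence between moments and sums of squares is due to Nesterov [17]. The coefficients of $Q_z$ are $g_\alpha(z)=\operatorname{tr}(Z^{-1}E_\alpha)$.

The Jacobian of $g$ is $-H$, and $Hz=g$. The matrix $H$ is positive definite because it is the Gram matrix of the linearly independent matrices $Z^{-1/2}E_\alpha Z^{-1/2}$. Writing $Q_t=Q_{z(t)}$, the law (13) becomes
$$\dot Q_t=\gamma(U_t-Q_t). \tag{A1}$$
For fixed $t$, use $a=\rho(t)/\rho(s)$ as the integration variable in place of $s\in[0,t]$. The solution of (A1) is then
$$Q_t=\rho(t)Q_0+\int_{\rho(t)}^1U_s\,da. \tag{A2}$$
For all $z'$ and $w$, we also have
$$\ell_{z'}(Q_z)=\operatorname{tr}(Z^{-1}Z'),\qquad\ell_z(Q_z)=\nu,\qquad z_0Q_z(w)\ge1. \tag{A3}$$
The last relation is the Cauchy–Schwarz inequality for $Z^{1/2}e_1$ and $Z^{-1/2}v(w)$, where $e_1$ is the first coordinate vector.

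Since $U_s\succeq\sigma$ and $Q_0\asymp\sigma$, relations (A2) and (A3) give $\operatorname{tr}Z\le c$. They also show that $\operatorname{tr}(Z^{-1}Z(0))=\ell_{z(0)}(Q_t)$ is bounded on bounded time intervals. On such intervals $Z$ stays in a compact set of positive definite matrices, which proves global existence.

For a vector $b\ne0$, the polynomial $b^{\rm T}RR^{\rm T}b$ is a nonzero sum of squares. Hence $\ell_z(P)>0$.

*Step 2: comparison with the limiting data.* Assume (11), and put $U_t^\circ=\sigma+S_\infty/\varepsilon$. By F1, $\pm(J_t-J_\infty)/\varepsilon\preceq c\varepsilon\sigma$. By Lemma 2, $\bar\pi_i=\pi_i^\infty+\varepsilon f_i$ with $\|f_i\|\le c$. Therefore
$$\frac{\bar\pi_i^2-(\pi_i^\infty)^2}{\varepsilon}=2f_i\pi_i^\infty+\varepsilon f_i^2,\qquad
\pm2f_i\pi_i^\infty\preceq\sqrt\varepsilon\Big(f_i^2+\frac{(\pi_i^\infty)^2}{\varepsilon}\Big).$$
It follows that
$$\pm(U_t-U_t^\circ)\preceq c\sqrt\varepsilon\,U_t^\circ. \tag{A4}$$
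Exchanging the roles of $\bar\pi_i$ and $\pi_i^\infty$ gives the same bound with $U_t$ on the right. Hence $U_t\asymp U_t^\circ$.

Define
$$Q_t^\circ=\rho(t)\sigma+\int_{\rho(t)}^1U_s^\circ\,da=\sigma+k(t)S_\infty,\qquad k(t)=\int_{\rho(t)}^1\frac{da}{\varepsilon(s)}.$$
By (7), $\rho(t)\le\varepsilon(t)\le\varepsilon(s)\le\varepsilon(t)/a$. Thus
$$\frac1{2\varepsilon}-\frac12\le\frac{1-\rho^2}{2\varepsilon}\le k\le\frac1\varepsilon. \tag{A5}$$
Together with (A2) and $S_\infty\preceq c\sigma$, this yields
$$Q_t\asymp Q_t^\circ\asymp U_t^\circ\asymp U_t. \tag{A6}$$
Now integrate (A4), using $\int\varepsilon(s)^{1/2}da\le2\varepsilon(t)^{1/2}$ and $\int\varepsilon(s)^{-1/2}da\le\varepsilon(t)^{-1/2}$. The initial term contributes at most $c\rho\sigma$, so
$$\pm(Q_t-Q_t^\circ)\preceq c\sqrt\varepsilon\,U_t^\circ. \tag{A7}$$

*Step 3: the bounds (14).* By (A3) and (A6), $\ell_z(U_t^\circ)\le c$, and hence $\ell_z(S_\infty)\le c\varepsilon$. Since $S_\infty(w^\circ)=0$, we have $Q_t(w^\circ)\le c$, and hence $z_0\ge1/c$.

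To bound $\dot z$, put $z'=H^{-1}\operatorname{coef}(U_t)$ and $Y=Z^{-1/2}Z'Z^{-1/2}$. Write $U_t=v^{\rm T}Gv$ with $G\ge0$. Then
$$\|Y\|^2=z'^{\rm T}Hz'=\operatorname{tr}(GZ')\le\|Y\|\operatorname{tr}(GZ)=\|Y\|\,\ell_z(U_t)\le c\|Y\|.$$
So $Y$ and $z'$ are bounded, and $\|\dot z\|\le c\gamma$.

*Step 4: convergence.* For $k\ge0$, consider the function $\ell_z(\sigma+kS_\infty)-\ln\det Z$ on the set $Z>0$. Its Hessian is $H>0$. It is bounded below by $\operatorname{tr}Z-\ln\det Z$, which has compact sublevel sets. It therefore has a unique minimizer $z^\circ(k)$, characterized by
$$Q_{z^\circ(k)}=\sigma+kS_\infty .$$
This equation makes $z^\circ$ a semialgebraic function of $k$. By (A3),
$$\operatorname{tr}Z^\circ+k\,\ell_{z^\circ}(S_\infty)=\nu,\qquad z_0^\circ\ge1/\sigma(w^\circ).$$
By F3, $z^\circ(k)$ has a limit $z^\infty$ as $k\to\infty$. It satisfies $Z^\infty\ge0$, $z_0^\infty>0$ and $\ell_{z^\infty}(S_\infty)=0$.

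Take $k=k(t)$, and let $\tau_j>0$ be the eigenvalues of $(Z^\circ)^{-1/2}Z(Z^\circ)^{-1/2}$. By (A3), (A6) and (A7),
$$\sum_j\frac{(\tau_j-1)^2}{\tau_j}=\ell_{z^\circ}(Q_t-Q_t^\circ)+\ell_z(Q_t^\circ-Q_t)\le c\sqrt\varepsilon .$$
Hence $\|z(t)-z^\circ(k(t))\|\le c\varepsilon^{1/4}$. By (A5), we may take
$$\psi(\varepsilon)=c\varepsilon^{1/4}+\sup_{k\ge(1/\varepsilon-1)/2}\|z^\circ(k)-z^\infty\|. \qquad ∎$$

*Proof of Theorem 1.* We prove (ii) first. By Lemma 1, condition (11) holds. Thus Lemmas 2–4 apply, (12) holds along the solution, and $z(t)\to z^\infty$.

*Step 1: stability of the averaged matrix.* Apply (12) to $z^\infty$ and let $\varepsilon\to0$. This shows that $\ell_{z^\infty}$ annihilates every $f\in\mathcal P_r$ that vanishes on $V$, and in particular the entries of (3). Put
$$P_\infty=\ell_{z^\infty}(P)\ge0,\qquad W=\ell_{z^\infty}\big(P(F+\kappa I)\big).$$
Then $W+W^{\rm T}=-z_0^\infty I$.

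If $b^{\rm T}P_\infty b=0$, apply F2 to the entries of $R^{\rm T}b$ and $R^{\rm T}(F+\kappa I)b$. This gives $b^{\rm T}Wb=0$, so $b=0$. Hence $P_\infty>0$, and the matrix $F_\infty=P_\infty^{-1}\ell_{z^\infty}(PF)$ satisfies
$$P_\infty F_\infty+F_\infty^{\rm T}P_\infty=-2\kappa P_\infty-z_0^\infty I .$$
By continuity and Lemma 4, there are $\mu\in(\kappa,\lambda)$ and $\varepsilon_0\in(0,1)$ such that
$$\|\hat P^{-1}\|\le c,\qquad P_\infty\hat F+\hat F^{\rm T}P_\infty\le-2\mu P_\infty\qquad\text{whenever }\varepsilon(t)\le\varepsilon_0. \tag{A8}$$
This covers all sufficiently large $t$, and all the matrices are continuous on the remaining compact interval. Therefore $\hat P^{-1}$ and the estimates (15) are bounded. The transition matrix of $\hat F$ is bounded by $ce^{-\mu(t-s)}$ for $t\ge s\ge0$.

*Step 2: the error equation.* Let $\xi=\omega_1*x$ and $\tilde\chi=\chi-\xi$. Since $x=\dot\xi+\lambda\xi$,
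$$\hat x-x=\dot{\tilde\chi}+\lambda\tilde\chi,\qquad
\dot{\tilde\chi}=\hat F\tilde\chi+\hat P^{-1}\ell_z(f_t), \tag{A9}$$
where the polynomial vector
$$f_t(w)=P\big(F\xi+Bu_1+Ly_1-\dot\xi\big)$$
has entries in $\mathcal P_r$.

Let $x^j$ be the consistent trajectory of the point $w^j$ from Lemma 3. A superscript $j$ on a matrix denotes evaluation at $w^j$. Consistency gives $\dot x^j=F^jx^j+B^ju+L^jy$. For $\xi^j=\omega_1*x^j$, it follows that
$$\dot\xi^j=F^j\xi^j+B^ju_1+L^jy_1+e^{-\lambda t}x^j(0).$$
Therefore
$$f_t(w^j)=P^j\big[(\dot\xi^j-\dot\xi)-F^j(\xi^j-\xi)-e^{-\lambda t}x^j(0)\big].$$
Since $\dot\xi^j-\dot\xi=(x^j-x)-\lambda(\xi^j-\xi)$, we obtain
$$\|f_t(w^j)\|\le c\big(e^{-\lambda t}+\Delta+\omega_1*\Delta\big). \tag{A10}$$

*Step 3: the size of the coefficients.* Put $\mathcal E(t)=\int_0^t(\|u\|^2+\|y\|^2)\,ds$. The true state satisfies
$$\dot x=F(w^*)x+B(w^*)u+L(w^*)y,$$
where $F(w^*)$ is Hurwitz. By the Cauchy–Schwarz inequality, $x$, $\xi$, $\dot\xi$, $u_1$ and $y_1$ are bounded by $c(1+\sqrt{\mathcal E})$. They are bounded by a constant if $u$ and $y$ are bounded. On the other hand, (7) gives
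$$\varepsilon^{1/(2N)}=e^{-\lambda t-\gamma_0\mathcal E(t)}. \tag{A11}$$
In both cases allowed by the theorem, $\|f_t\|\,\varepsilon^{1/(2N)}\le ce^{-\lambda t}$. Then (12) and (A10) yield
$$\|\ell_z(f_t)\|\le c\big(e^{-\lambda t}+\Delta+\omega_1*\Delta\big).$$
Apply variation of constants to (A9), and use
$$\int_0^te^{-\mu(t-s)}e^{-\lambda s}ds\le\frac{e^{-\mu t}}{\lambda-\mu}.$$
This proves (17). The bounds on $z$ and $\dot z/\gamma$ are those of (14), which completes (ii).

*Step 4: the remaining claims.* Under the respective conditions of (iii), the polynomials $\vartheta_i-\theta_i$, $P(A-A(\theta))$ and $P(B-B(\theta))$ vanish on $V$. By (12), their images under $\ell_z$ are $O(\varepsilon^{1/(2N)})$. Since $1/z_0$ and $\hat P^{-1}$ are bounded, (A11) proves (iii).

If the record is $\kappa$-reconstructible, Lemma 1 shows that (ii) applies. Moreover $e^{\kappa t}\Delta(t)\to0$. Since $\mu>\kappa$, inequality (17) gives $e^{\kappa t}\|\hat x-x\|\to0$, and (2) follows.

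Conversely, suppose any function $\hat x$ satisfies (2). The triangle inequality then shows that the record is $\kappa$-reconstructible. This proves (i). ∎

*Proof of Corollary 1.* Detectability was used above only to obtain the point $w^*$. This point still exists with $L=L(\theta)$.

The polynomial $P(L-L(\theta))$ now vanishes on $V$ as well. As in Step 4, the errors $\tilde A=\hat A-A(\theta)$, $\tilde B=\hat B-B(\theta)$ and $\hat L-L(\theta)$ are bounded by $ce^{-\lambda t-\gamma_0\mathcal E}$.

The error $\tilde x=\hat x-x$ of (18) satisfies
$$\dot{\tilde x}=(\hat A-\hat LC)\tilde x+\tilde Ax+\tilde Bu .$$
The matrix $\hat A-\hat LC$ is continuous and tends to a Hurwitz matrix, so its transition matrix decays exponentially. The forcing term is bounded by
$$ce^{-\lambda t}\big(1+e^{-\gamma_0\mathcal E}\|u\|\big).$$
The function $e^{-\gamma_0\mathcal E}\|u\|$ is square integrable if $\gamma_0>0$, and bounded in the other case. Variation of constants now gives exponential decay of $\tilde x$. ∎

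*Proof of Theorem 2.* Since $\gamma_0=0$, the noise does not affect $\rho$. It changes $\varphi$ by at most $c\delta$.

The mapping $\varphi\mapsto\varphi\varphi^{\rm T}/(1+\|\varphi\|^2)$ is globally Lipschitz, and $\rho^{N+1}$ is integrable. The matrix $\Gamma$ computed from the noisy signals therefore satisfies
$$\|\Gamma(t)-\Gamma_\infty\|\le c\big(\rho^{N+1}+\delta\big)\le c_1\varepsilon^{N+1}(t),$$
because $\varepsilon\ge\max\{\rho,\varepsilon_*\}$. Here $c_1$ depends neither on $\varepsilon_*$ nor on the noise.

Thus (11) holds. Consequently (12), (14) and (A8) hold with constants independent of $\varepsilon_*$ and of the noise. Since $\varepsilon(t)\to\varepsilon_*<\varepsilon_0$, the bounds (A8) are valid for all sufficiently large $t$.

Define $f_t$ with the noise-free signals. For large $t$, the equation for $\dot{\tilde\chi}$ in (A9) then acquires an additional term of norm at most $c\delta$. The coefficients of $f_t$ are bounded, and the right side of (A10) tends to zero. By (12),
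$$\limsup_{t\to\infty}\|\ell_z(f_t)\|\le c\,\varepsilon_*^{1/(2N)}.$$
Now (A8) and (A9) give
$$\limsup_{t\to\infty}\|\hat x-x\|\le c\big(\varepsilon_*^{1/(2N)}+\delta\big)\le c\,\varepsilon_*^{1/(2N)}. \qquad ∎$$
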